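# Oracle-Free Learning of Reliability-Aware Determinantal Point Processes and a Sharp Threshold at Gap log K

Claude

*Autonomous unpublished manuscript*

## Abstract

ProbDPP selects $K$ of $N$ unreliable data sources by maximizing a log-determinant plus a reliability reward that is learned online. Its regret theorem assumes independent dropouts, requires an NP-hard maximization in every round, and loses a factor $K^2$. General semi-bandit theory reduces this factor to $K$ for dependent dropouts, but still needs an exact oracle. We use the determinant to go further. Our policy runs in polynomial time and allows arbitrary dependence within a round. In its finite-time regret bound, $K$ is replaced by $O(\min\{K,r+1\})$, where $r$ counts the items outside the optimal set that occur in a set of gap below $(1+\delta)\log K$. When every gap is at least $(1+\delta)\log K$, the regret is logarithmic, with a leading coefficient free of $K$ and an additive term linear in $N$. The value $\log K$ is a sharp threshold in two senses. At gap $\log K$, correlated dropouts can force the factor $K$ on every consistent policy. At gap $(1-\delta)\log K$, no polynomial-time policy has regret $\mathrm{poly}(N)\,T^{a}$ with $a<1$, unless NP = RP.

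## 1 Introduction

A language-model pipeline with a limited context must choose a few passages, tool outputs or sensor summaries from a larger pool. The chosen units should be diverse, and they should be likely to arrive. Sarlak and Razi (2026) combine these goals in the objective $\log\det G_S+\beta\sum_{i\in S}\alpha_i$. Here $G$ is a known similarity kernel, $\alpha_i$ is the unknown reliability of source $i$, and $\beta$ is set by a regularization parameter.

Their main result (Theorem 4.1) concerns ProbDPP, which maximizes this objective at KL-UCB indices. In terms of item gaps $\Delta_i$, the coefficient of $\log T$ in their regret bound is

$$
\sum_{i=1}^N\frac{\Delta_{\max}}{\mathrm{kl}\big(\alpha_i,\ \alpha_i+\Delta_i/(K\beta)\big)}. \tag{1}
$$

Away from the endpoints of $[0,1]$, this has order $\Delta_{\max}K^2\beta^2\sum_i\Delta_i^{-2}$. The proof needs the exact maximizer in each round, which is NP-hard to find. It also treats the log-determinant as an arbitrary known offset. For general semi-bandits with dependent outcomes, one factor of $K$ is unavoidable (Kveton et al., 2015).

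This paper shows that the determinant helps with both difficulties. The general argument divides each item gap by $K$. For determinants one can subtract $\log K$ instead, and a tractable concave relaxation certifies the resulting inequality.

**Contributions.**

1. We give a polynomial-time policy with logarithmic regret against the true optimum on every instance, without assuming independence. Its leading term is $O(\min\{K,r+1\}\,\beta^2\sum_i\Delta_i^{-1}\log T)$, and its additive term is polynomial for bounded $r$ (Theorem 4.1).
2. When all gaps exceed $\log K$, a parameter-free version improves (1) term by term. The numerator $\Delta_{\max}$ becomes $\Delta_i$, the shift $\Delta_i/K$ becomes $\Delta_i-\log K$, and the optimal items leave the sum (Theorem 4.2).
3. We prove a nearly matching lower bound for every kernel in that regime. We also show that the dependence on $r$ is necessary (Theorem 4.3).
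4. We prove that efficient learning is impossible just below gap $\log K$, unless NP = RP (Theorem 4.4).

## 2 Related Work

For semi-bandits with arbitrarily dependent outcomes, the standard gap-dependent bound is $O(K\beta^2\sum_i\Delta_i^{-1}\log T)$ in our scaling, and it is tight over general action sets (Kveton et al., 2015; Wang and Chen, 2017). Independence allows a smaller factor (Combes et al., 2015; Degenne and Perchet, 2016; Zhang and Combes, 2024). Wagenmaker et al. (2021) remove the factor from the leading term for independent noise, at the price of an additive Gaussian-width term. Cuvelier et al. (2021) obtain asymptotic optimality in polynomial time for uncorrelated rewards on certain tractable action sets. All these methods need at least exact optimization over the actions, which is NP-hard here.

With an approximation oracle, the usual guarantee compares the learner with a discounted optimum and permits linear true regret (Chen et al., 2013). Efficient learning with true regret free of $K$ is known for linear rewards on matroids (Kveton et al., 2014; see Chen and Honda, 2026, for recent work). Our results identify the gap at which log-determinant rewards begin to admit the same kind of guarantee.

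Offline determinant maximization is NP-hard by a reduction from exact cover (Çivril and Magdon-Ismail, 2009), and it can be approximated within $e^{K+o(K)}$ (Nikolov, 2015). Anari and Vuong (2021) study approximate exchange inequalities and local search. Our relaxation comes from the line of work of Nikolov (2015) and Nikolov and Singh (2016). Our sampler is a form of proportional volume sampling (Nikolov et al., 2019). The first-order certificate in Lemma 3.1 is of the Kiefer–Wolfowitz (1960) type. Exactness of relaxations on well-separated instances also appears in the study of perturbation stability (Makarychev et al., 2014).

An offline exactness result is not enough for learning, because the optimistic instances need not be well separated. Our main new tool is Lemma 3.2, which charges the rounding loss only to selected items outside the optimal set and bounds their number through the estimation error. We know of no earlier result locating the statistical or computational threshold at $\log K$.

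## 3 Problem Formulation

Let $N>K\ge2$ and $L=\log K$. The known matrix $G$ is the Gram matrix of unit vectors $f_1,\dots,f_N$ and has rank at least $K$. In round $t$ the learner picks a $K$-set $S_t\subseteq[N]$ and observes $z_{i,t}\in\{0,1\}$ for $i\in S_t$. With $\mathcal H_t$ the history before round $t$, we assume only that

$$
\Pr(z_{i,t}=1\mid\mathcal H_t,S_t)=\alpha_i .
$$

The outcomes within a round may therefore be arbitrarily dependent.

For the regularization parameter $\varepsilon>0$, put $\beta=2\log(1+1/\varepsilon)$. For $u\in\mathbb R^N$, write $u(S)=\sum_{i\in S}u_i$ and

$$
F_u(S)=\log\det G_S+\beta\,u(S).
$$

The ProbDPP objective equals $F_\alpha$ up to an additive constant. Singular sets are allowed and have value $-\infty$. Fix a maximizer $S^\star$ of $F_\alpha$ and define

$$
\Delta(S)=F_\alpha(S^\star)-F_\alpha(S),\qquad \Delta_{\min}=\min_{S\ne S^\star}\Delta(S),\qquad \mathrm{Reg}_T=\sum_{t\le T}\Delta(S_t).
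$$

**Gaps and contenders.** For $i\notin S^\star$, let $d_i=\min_{S\ni i}\Delta(S)$. If $d_i>0$, set $\Delta_i=d_i$, which is the item gap in (1). The case $d_i=0$ occurs only when the optimum is not unique. In that case let $\Delta_i$ be the smallest positive gap of a set containing $i$, capped at $L$.

Fix $\delta\in(0,1]$. An item $i\notin S^\star$ is a *contender* if $d_i<(1+\delta)L$. Let $r$ be the number of contenders. The learner does not know $r$.

### 3.1 A Concave Relaxation

Let $Y=\{y\in\mathbb R^N_{\ge0}:\sum_iy_i=K\}$ and

$$
p_u(y)=\sum_{|S|=K}e^{F_u(S)}\prod_{i\in S}y_i,\qquad V(u)=\max_{y\in Y}\log p_u(y).
$$

Taking $y=\mathbf 1_S$ shows that $V(u)\ge F_u(S)$ for every $S$.

By Cauchy–Binet, $p_u(y)$ is the $K$-th elementary symmetric function of the eigenvalues of $\sum_iy_ie^{\beta u_i}f_if_i^\top$. The $K$-th root of that function is concave on positive semidefinite matrices (Gårding, 1959). Hence $\log p_u$ is concave on $Y$.

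For $i\notin S^\star$, define the *soft gap*

$$
\gamma_i=-\log\sum_{j\in S^\star}e^{-\Delta(S^\star-j+i)}\ \ge\ d_i-L. \tag{2}
$$

It is finite, since the nonzero vector $f_i$ can replace some vector of $S^\star$ without destroying linear independence. Set $\gamma_j=0$ for $j\in S^\star$.

**Lemma 3.1 (Exactness at the soft gaps).** *Let $v=\alpha+\gamma/\beta$. Then $V(v)=F_v(S^\star)$. Consequently, every $K$-set $S$ satisfies*

$$
\Delta(S)\ \ge\ \gamma(S)\ \ge\sum_{i\in S\setminus S^\star}(d_i-L).
$$

*Proof.* See Appendix A.1.

### 3.2 Rounding with a Tilted DPP

Given $u$ and $y$, let $\nu_{u,y}(S)=e^{F_u(S)}\prod_{i\in S}y_i\,/\,p_u(y)$. This is a $K$-DPP. Define the estimation error of $S$ relative to $S^\star$ by

$$
D_u(S)=\beta\big[(u-\alpha)(S)-(u-\alpha)(S^\star)\big].
$$

For nonsingular $S$,

$$
\Delta(S)=D_u(S)+F_u(S^\star)-F_u(S). \tag{3}
$$

**Lemma 3.2 (Local rounding loss).** *Let $u\in\mathbb R^N$, let $y\in Y$ satisfy $\log p_u(y)\ge V(u)-\xi$, and draw $S\sim\nu_{u,y}$. Then:*

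*(a) $\mathbb E F_u(S)\ge V(u)-\xi-L\,\mathbb E|S\setminus A|$ for every $K$-set $A$.*

*(b) $\mathbb E\gamma(S)\le\mathbb E D_u(S)+\xi$.*

*Proof.* See Appendix A.2.

**Interpretation.** By (a), rounding costs at most $\log K$ for each selected item outside $S^\star$. When the soft gaps are positive, (b) bounds the expected number of such items by a multiple of the estimation error. The rounding loss then vanishes as the reliabilities are learned.

### 3.3 Action Selection without an Oracle

Let $n_i(t)$ and $\hat\alpha_i(t)$ be the count and empirical mean of item $i$ after round $t$. Put $\ell(t)=\log t+4\log\log t$ for $t\ge3$, and $\ell(1)=\ell(2)=\ell(3)$. We use the ProbDPP indices

$$
U_i(t)=\max\{x\in[0,1]:\ n_i(t-1)\,\mathrm{kl}(\hat\alpha_i(t-1),x)\le\ell(t)\},
$$

with $U_i(t)=1$ for an unobserved item.

> **Algorithm 1: Tilted ProbDPP**
>
> **Input:** $\delta\in(0,1]$ and integers $k_t\ge0$, by default $k_t=\lfloor\log t/\log N\rfloor$.
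>
> In round $t$, with $U=U(t)$ and $\xi_t=1/(2t^2)$:
>
> 1. Find $y\in Y$ with $\log p_U(y)\ge V(U)-\xi_t$.
> 2. Compute the inclusion probabilities $\pi_i$ of $\nu_{U,y}$. Let $A$ consist of $K$ items with the largest $\pi_i$, and let $\mu_t=\sum_{i\notin A}\pi_i$.
> 3. *Sampling round.* If $\mu_t\ge k_t$, play $S_t\sim\nu_{U,y}$.
> 4. *Search round.* Otherwise let $R_t=\lceil5k_t/\delta\rceil$. Move from $A$ to a maximizer of $F_U$ among the sets within $R_t$ swaps of it. Repeat this move from the current set as long as it gains more than $\xi_t$. Play the final set.

We call the version with $k_t\equiv0$ the *pure sampler*. It never searches and does not use $\delta$.

For rational $G$ and $\varepsilon$, a round of the pure sampler takes expected time polynomial in the input length and $\log t$. With the default schedule and fixed $\delta$, a round takes expected time polynomial in the input length and $t$. Appendix A.3 gives the details.

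## 4 Performance Analysis

We state the upper bounds first and then the lower bounds. Complete proofs are in the appendix.

### 4.1 Regret Upper Bounds

Define

$$
\kappa=\min\Big\{K,\frac{2(r+1)}{\delta}\Big\},\qquad B_T=\beta^2\big(\sqrt{\ell(T)}+1\big)^2\sum_{i\notin S^\star}\frac1{\Delta_i}.
$$

Let $T_0$ be the number of rounds $t\le T$ with $k_t<\min\{K,4r/\delta\}$. Under the default schedule, $T_0<N^{\min\{K,\lceil4r/\delta\rceil\}}$. If $r=0$, then $T_0=0$ for every schedule.

**Theorem 4.1 (Finite-time regret).** *There is an absolute constant $C$ such that the following hold for every instance and every $T$.*

*(a) Algorithm 1 satisfies*

$$
\mathbb E[\mathrm{Reg}_T]\le\Big(8\kappa+\frac{30}{\delta^2}\Big)B_T+\frac{C(\beta N+1)}{\delta}+3T_0K\log K.
$$

*(b) The original ProbDPP, which plays an exact maximizer of $F_{U(t)}$, satisfies*

$$
\mathbb E[\mathrm{Reg}_T]\le2\kappa B_T+C\beta N .
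$$

In particular, if $\Delta_{\min}\ge(1+\delta)\log K$, then for all $T\ge2$ both the default policy and the pure sampler have regret

$$
O\Big(\frac{\beta^2}{\delta^2}\sum_{i\notin S^\star}\frac{\log T}{\Delta_i}+\frac{\beta N+1}{\delta}\Big). \tag{4}
$$

This regime arises under light regularization. Suppose the $K$ most reliable items form a nonsingular set $S^\circ$, and their reliabilities exceed all others by at least $\eta>0$. All principal minors of $G$ are at most one, so $S^\circ$ beats every other set by at least $\beta\eta+\log\det G_{S^\circ}$. Thus (4) applies for all sufficiently small $\varepsilon$.

*Proof idea (Appendix A.4).* In a sampling round, the sample is on average so far from $S^\star$ that the $r$ contenders have little effect, and Lemma 3.2 applies. In a search round, either $S^\star$ lies in the final neighborhood, or Lemma 3.1 shows that the gap of the played set dominates the optimization error. In both cases the regret is at most a multiple of the estimation error.

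For $x>0$, write $I_i(x)=\mathrm{kl}(\alpha_i,\alpha_i+x/\beta)$, with $I_i(x)=\infty$ when $\alpha_i+x/\beta\ge1$. The terms of (1) are $\Delta_{\max}/I_i(\Delta_i/K)$.

**Theorem 4.2 (Leading constant above the threshold).** *If $\Delta_{\min}>\log K$, the pure sampler satisfies*

$$
\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}_T]}{\log T}\ \le\ \sum_{i\notin S^\star}\frac{\Delta_i}{I_i(\Delta_i-\log K)}.
$$

The new shift $\Delta_i-\log K$ exceeds $\Delta_i/K$ as soon as $\Delta_i>\frac K{K-1}\log K$.

*Proof idea (Appendix A.5).* Eventually no index lies appreciably above $\alpha_i+\gamma_i/\beta$. Lemma 3.2(b) then shows that item $i$ is rarely selected while its index lies appreciably below that level.

### 4.2 Lower Bounds

A policy is *consistent* on a family of environments if, in each of them, its expected regret is $o(T^a)$ for every $a>0$. No limit is placed on its running time.

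**Theorem 4.3 (Statistical lower bounds).**

*(a) Fix $G$ and a policy that is consistent for all independent dropouts. On every such instance with $\Delta_{\min}>\log K$,*

$$
\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}_T]}{\log T}\ \ge\ \sum_{i\notin S^\star}\frac{\Delta_i-\log K}{I_i(\Delta_i)}.
$$

*(b) Let $r\in[2,K]$ be a power of two, and let $0<\Delta\le\min\{\log r,\beta r/4\}$. There is an instance with correlated dropouts, $N=K+r$, and $d_i=\Delta$ for all $i\notin S^\star$, on which every policy consistent for the model of Section 3 satisfies*

$$
\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}_T]}{\log T}\ \ge\ \frac{3r}{8}\,\beta^2\sum_{i\notin S^\star}\frac1{\Delta_i}.
$$

Part (a) differs from Theorem 4.2 only in where $\log K$ is subtracted. If $\alpha_i$ and $\alpha_i+\Delta_i/\beta$ lie in $[1/4,3/4]$ for all $i\notin S^\star$, it shows that the leading term of (4) is optimal for every kernel, up to a factor depending only on $\delta$.

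The instance in (b) has exactly $r$ contenders, so the growth of $\kappa$ with $r$ is necessary. For $K$ a large power of two, the choice $r=K$ and $\Delta=\log K$ shows that the full factor $K$ is needed at $\Delta_{\min}=\log K$.

**Theorem 4.4 (Computational lower bound).** *Fix $\varepsilon>0$ and $\delta,a\in(0,1)$, and let $|G|$ denote the bit length of a rational kernel. Suppose a randomized policy uses expected time $\mathrm{poly}(|G|,t)$ in round $t$. Suppose also that*

$$
\mathbb E[\mathrm{Reg}_T]\le\mathrm{poly}(|G|)\,T^a\quad\text{for all }T
$$

*on all instances with independent dropouts and $\Delta_{\min}\ge(1-\delta)\log K$. Then NP = RP.*

*Proof idea (Appendix A.7).* We replace each triple of an exact-cover instance by a large orthonormal system, taking different triples from mutually unbiased bases. Exact covers then have determinant one, and every other selection has determinant at most $K^{-(1-\delta)}$.

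## 5 Discussion and Limitations

When $r$ is comparable to $K$, the leading term of Theorem 4.1 has the same order as the general semi-bandit bound, and $T_0$ can be exponential. Theorems 4.3(b) and 4.4 show that the factor $K$ and a superpolynomial cost cannot be avoided in general. We do not know whether the dependence $N^{O(r)}$ can be reduced to a function of $r$ times a fixed polynomial. We have not optimized the powers of $\delta$.

For independent dropouts and unlimited computation, we do not claim to improve the leading constant of asymptotically optimal policies. In that setting the gain is the removal of the oracle together with a finite-time bound. The kernel is known and fixed throughout, and we report no experiments.

## 6 Conclusion

For the ProbDPP objective, the loss in each item gap is an additive $\log K$. At minimum gap $(1+\delta)\log K$, a tilted DPP sampler learns the true optimum in polynomial time, with a leading regret term free of $K$ under arbitrarily dependent dropouts. The statistical guarantee fails at gap $\log K$, and the computational guarantee fails at gap $(1-\delta)\log K$ unless NP = RP.

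## A Appendix

### A.1 Proof of Lemma 3.1

For any $u$ that agrees with $\alpha$ on $S^\star$, direct differentiation at $y=\mathbf 1_{S^\star}$ gives

$$
\partial_j\log p_u=1\quad(j\in S^\star),\qquad
\partial_i\log p_u=\sum_{j\in S^\star}e^{F_u(S^\star-j+i)-F_u(S^\star)}=e^{\beta(u_i-\alpha_i)-\gamma_i}\quad(i\notin S^\star). \tag{5}
$$

For $u=v$, all these derivatives equal one. The coordinate sum is constant on $Y$ and $\log p_v$ is concave, so $\mathbf 1_{S^\star}$ is a maximizer. Hence $F_v(S)\le V(v)=F_v(S^\star)$, which rearranges to $\gamma(S)\le\Delta(S)$. The remaining inequality is (2). ∎

### A.2 Proof of Lemma 3.2

**(a)** Let $\pi_i=\Pr(i\in S)$, and let $H$ denote entropy. Taking the expectation of $\log\nu_{u,y}(S)$ gives

$$
\log p_u(y)=\mathbb E F_u(S)+\sum_i\pi_i\log y_i+H(S),
$$

where terms with $\pi_i=0$ are omitted.

Place the elements of $S$ in $K$ slots labeled by $A$. An element of $S\cap A$ occupies its own slot, and the elements of $S\setminus A$ fill the remaining slots in increasing order. Let $J_j$ be the occupant of slot $j$. These variables determine $S$, so $H(S)\le\sum_{j\in A}H(J_j)$.

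We bound this sum item by item. An item $j\in A$ can appear only in slot $j$, and contributes $\pi_j\log(1/\pi_j)$. An item $i\notin A$ spreads total probability $\pi_i$ over $K$ slots, and contributes at most $\pi_i\log(K/\pi_i)$. Therefore

$$
\log p_u(y)\le\mathbb E F_u(S)+\sum_i\pi_i\log\frac{y_i}{\pi_i}+L\sum_{i\notin A}\pi_i .
$$

Since $\log x\le x-1$, the middle sum is at most $\sum_iy_i-\sum_i\pi_i=0$. This proves (a).

**(b)** By Lemma 3.1 and Jensen's inequality,

$$
F_v(S^\star)\ge\log p_v(y)=\log p_u(y)+\log\mathbb E e^{\beta(v-u)(S)}\ge F_u(S^\star)-\xi+\beta\,\mathbb E(v-u)(S).
$$

Thus $\beta\,\mathbb E[(v-u)(S)-(v-u)(S^\star)]\le\xi$. The left side equals $\mathbb E[\gamma(S)-D_u(S)]$. ∎

### A.3 The Search Step and Running Time

**Lemma A.1.** *In a search round, the first move reaches a set of value at least $V(U)-2L\mu_t-\xi_t$. The same lower bound therefore holds for $F_U(S_t)$.*

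*Proof.* For $S\sim\nu_{U,y}$, Lemma 3.2(a) gives

$$
\mathbb E\big[V(U)-F_U(S)+L|S\setminus A|\big]\le2L\mu_t+\xi_t .
$$

Some set $S'$ makes the bracket at most this large. Both $V(U)-F_U(S')$ and $L|S'\setminus A|$ are nonnegative. So $S'$ has the claimed value, and $|S'\setminus A|\le2\mu_t+\xi_t/L<2k_t+1\le R_t$. ∎

**Running time.** By Lemma A.1, a search makes $O(KL/\xi_t)$ moves. Each move examines $N^{O(R_t)}$ sets, which is $\mathrm{poly}(N)\,t^{O(1/\delta)}$ under the default schedule.

The value $p_U(y)$ is, up to sign, a coefficient of the characteristic polynomial of $\mathrm{diag}(y_ie^{\beta U_i})G$. Since $p_U$ is affine in each variable, its partial derivatives and the probabilities $\pi_i=y_i\partial_i\log p_U$ are computable in polynomial time.

For Step 1, restrict to $y_i\ge\xi_t/(8N)$. Mixing a maximizer with the uniform point of $Y$, with weight $\xi_t/(8K)$, shows that this loses at most $\xi_t/4$. On the restricted set, $0\le\partial_i\log p_U\le8N/\xi_t$. The ellipsoid method therefore performs Step 1 in time polynomial in the input length and $\log(1/\xi_t)$. Drawing from $\nu_{U,y}$ is volume sampling, which takes expected polynomial time (Deshpande and Rademacher, 2010).

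To work with rational numbers, run the round at a vector within $\xi_t/(2\beta K)$ of $U$ in each coordinate and with rational weights $e^{\beta u_i}$. This changes $D_U$ by at most $\xi_t$, so it at most doubles the summable error terms below. The search may likewise use the threshold $\log(1+\xi_t)\in[\xi_t/2,\xi_t]$.

### A.4 Proof of Theorem 4.1

Write $s(S)=|S\setminus S^\star|$, $\sigma(S)=\sum_{i\in S\setminus S^\star}\Delta_i$ and $D_t=D_{U(t)}(S_t)$. Let $\mathbb E_t$ denote expectation given $\mathcal H_t$.

**Lemma A.2.** *Every $K$-set $S$ satisfies*

$$
\gamma(S)\ge(\delta s(S)-2r)L,\qquad \sigma(S)\le\gamma(S)+2Ls(S). \tag{6}
$$

*If $S$ is suboptimal, then $\sigma(S)\le\kappa\Delta(S)$. If $S$ is optimal, then $\sigma(S)\le KL$.*

*Proof.* By (2), a non-contender outside $S^\star$ has $\gamma_i\ge\delta L$, and a contender has $\gamma_i\ge-L\ge\delta L-2L$. Also $\Delta_i\le d_i+L\le\gamma_i+2L$. Summing gives (6). If $S$ is optimal, each $i\in S\setminus S^\star$ has $d_i=0$ and hence $\Delta_i\le L$.

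Let $S$ be suboptimal. Each term of $\sigma(S)$ is at most $\Delta(S)$. So $\sigma(S)\le K\Delta(S)$, and the contenders contribute at most $r\Delta(S)$. Let $\sigma'$ be the contribution of the other items. If $\sigma'>0$, then $(1+\delta)L\le\Delta(S)$, and Lemma 3.1 gives

$$
\frac{\delta}{1+\delta}\,\sigma'\le\Delta(S)+rL\le\Big(1+\frac r{1+\delta}\Big)\Delta(S).
$$

Thus $\sigma'\le(r+2)\Delta(S)/\delta$, and $\sigma(S)\le2(r+1)\Delta(S)/\delta$. ∎

The successive observations of item $i$ are i.i.d. Bernoulli$(\alpha_i)$. If there are only finitely many, extend them by independent draws. Let $\hat\alpha_{i,n}$ be the mean of the first $n$.

Theorem 10 of Garivier and Cappé (2011), applied to this predictably sampled sequence, gives $\Pr(U_i(t)<\alpha_i)\le e\lceil\ell(t)\log t\rceil e^{-\ell(t)}$ for $t\ge3$. Hence there is an absolute constant $\Gamma$ with

$$
\sum_{t\ge1}\Pr(U_i(t)<\alpha_i)\le\Gamma. \tag{7}
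$$

The next lemma uses the reverse amortization idea of Wang and Chen (2017).

**Lemma A.3.** *For $a>0$, let $Q_t(a)=(2D_t-a\sigma(S_t))_+$. Under any policy,*

$$
\mathbb E\sum_{t\le T}Q_t(a)\le\frac{2B_T}{a}+2\beta(N+\Gamma K).
$$

*Proof.* Items common to $S_t$ and $S^\star$ cancel in $D_t$, so

$$
Q_t(a)\le\sum_{i\in S_t\setminus S^\star}\big(2\beta(U_i(t)-\alpha_i)-a\Delta_i\big)_++2\beta\sum_{j\in S^\star}\mathbf 1\{U_j(t)<\alpha_j\}.
$$

By (7), the last term contributes at most $2\beta\Gamma K$ in total. The first selection of each item contributes at most $2\beta$.

Fix $i\notin S^\star$, put $\ell=\ell(T)$, and split $a\Delta_i=x'+x''$ with $x''=\sqrt\ell\,x'$. By Pinsker's inequality, the selection made after $n\ge1$ observations contributes at most

$$
\big(2\beta(\hat\alpha_{i,n}-\alpha_i)-x'\big)_++\big(\beta\sqrt{2\ell/n}-x''\big)_+ .
$$

By Hoeffding's inequality, the first terms have expected sum at most

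$$
\int_{x'}^\infty\sum_{n\ge1}e^{-nx^2/(2\beta^2)}\,dx\le\frac{2\beta^2}{x'}.
$$

The second terms sum to at most $\int_0^\infty(\beta\sqrt{2\ell/n}-x'')_+\,dn=2\beta^2\ell/x''$. The two bounds add up to $2\beta^2(\sqrt\ell+1)^2/(a\Delta_i)$. Summing over $i$ proves the lemma. ∎

**Part (b).** For an exact maximizer, (3) gives $\Delta(S_t)\le D_t$. If $S_t$ is suboptimal, Lemma A.2 gives $\Delta(S_t)\le2D_t-\Delta(S_t)\le Q_t(1/\kappa)$. Lemma A.3 completes the proof.

**Part (a).** Call a round *early* if $k_t<\min\{K,4r/\delta\}$. In any sampling round, (3) and Lemma 3.2 give

$$
\mathbb E_t\Delta(S_t)\le Z_t+L\,\mathbb E_ts(S_t),\qquad \mathbb E_t\gamma(S_t)\le Z_t,\qquad\text{where } Z_t=\mathbb E_tD_t+\xi_t. \tag{8}
$$

*Sampling rounds that are not early.* Here $k_t\le\mu_t<K$, so $k_t\ge4r/\delta$. The choice of $A$ gives $\mathbb E_ts(S_t)\ge\mu_t\ge4r/\delta$. By (6) and (8),

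$$
\tfrac{\delta}2L\,\mathbb E_ts(S_t)\le\mathbb E_t\gamma(S_t)\le Z_t.
$$

Using (6) and (8) again, we get $\mathbb E_t\Delta(S_t)\le3Z_t/\delta$ and $\mathbb E_t\sigma(S_t)\le5Z_t/\delta$. Hence

$$
\mathbb E_t\Delta(S_t)\le\frac3\delta\Big(2Z_t-\frac\delta5\mathbb E_t\sigma(S_t)\Big)\le\frac3\delta\big(\mathbb E_tQ_t(\delta/5)+2\xi_t\big). \tag{9}
$$

*Search rounds that are not early.* If $s(S_t)\le R_t$, the stopping rule and (3) give $\Delta(S_t)\le D_t+\xi_t$.

If $s(S_t)>R_t$, then $k_t<K$, so $k_t\ge4r/\delta$. Lemma 3.1 and (6) give $\Delta(S_t)\ge(5k_t-2r)L\ge4k_tL$. By (3) and Lemma A.1,

$$
\Delta(S_t)\le D_t+2k_tL+\xi_t\le D_t+\tfrac12\Delta(S_t)+\xi_t.
$$

In both cases $\Delta(S_t)\le2(D_t+\xi_t)$. For suboptimal $S_t$, Lemma A.2 now gives

$$
\Delta(S_t)\le4(D_t+\xi_t)-\sigma(S_t)/\kappa\le2Q_t\big(\tfrac1{2\kappa}\big)+4\xi_t. \tag{10}
$$

The final bound holds trivially for optimal $S_t$.

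*Early rounds.* In either branch, (8) or Lemma A.1 gives $\mathbb E_t\Delta(S_t)\le\mathbb E_tD_t+\xi_t+2KL$. By Lemma A.2,

$$
D_t\le\tfrac12Q_t\big(\tfrac1{2\kappa}\big)+\tfrac14\Delta(S_t)+\tfrac14KL.
$$

Rearranging, and weakening the constants, gives

$$
\mathbb E_t\Delta(S_t)\le2\,\mathbb E_tQ_t\big(\tfrac1{2\kappa}\big)+4\xi_t+3KL. \tag{11}
$$

The type of a round is determined by $\mathcal H_t$, all $Q_t$ are nonnegative, and $\sum_t\xi_t<1$. Summing (9)–(11) and applying Lemma A.3 with $a=\delta/5$ and $a=1/(2\kappa)$ proves (a). ∎

### A.5 Proof of Theorem 4.2

Here $\gamma_i\ge\Delta_i-L>0$ for all $i\notin S^\star$. Put $X_i(t)=\beta(U_i(t)-\alpha_i)$.

**Step 1: almost surely, $\limsup_tX_i(t)\le\gamma_i$ for $i\notin S^\star$.** For small enough $\delta$ we have $r=0$, so Theorem 4.1 gives $\mathbb E[\mathrm{Reg}_T]=O(\log T)$. Let $q_t=\Pr(S_t\ne S^\star\mid\mathcal H_t)$. Summation by parts gives $\sum_t\mathbb Eq_t/t<\infty$. Thus $\sum_tq_t/t$ and $\sum_t\mathbf 1\{S_t\ne S^\star\}/t$ are almost surely finite.

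The first fact provides times $\tau=\tau(t)\in[t/2,t]$ with $q_\tau\to0$. The second, with Kronecker's lemma, gives $n_j(t)/t\to1$ for $j\in S^\star$. Hence $U_j(t)\to\alpha_j$ for these $j$.

By (3), $F_U(S)-F_U(S^\star)\le D_U(S)\le2\beta K$. Lemma 3.2(a) with $A=S^\star$ therefore gives

$$
0\le V(U(\tau))-F_{U(\tau)}(S^\star)\le\xi_\tau+q_\tau K(2\beta+L)\to0 .
$$

Let $u$ be a limit point of $U(\tau(t))$. Since $V$ is continuous, $\mathbf 1_{S^\star}$ maximizes $\log p_u$ on $Y$. Also $u=\alpha$ on $S^\star$. First-order optimality and (5) force $\beta(u_i-\alpha_i)\le\gamma_i$. So the claim holds along the times $\tau(t)$.

It remains to pass from $\tau(t)$ to $t$. There is nothing to prove if $\alpha_i+\gamma_i/\beta\ge1$. Otherwise fix $\alpha_i+\gamma_i/\beta<b<b'<1$. Eventually $U_i(\tau)<b$, so $n_i(\tau-1)\,\mathrm{kl}(\hat\alpha_i(\tau-1),b)>\ell(\tau)$. This implies $n_i(t)\to\infty$, and hence $\hat\alpha_i(t)\to\alpha_i$. Since $\ell(\tau)/\ell(t)\to1$,

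$$
\liminf_t\frac{n_i(t-1)}{\ell(t)}\ge\frac1{\mathrm{kl}(\alpha_i,b)}>\frac1{\mathrm{kl}(\alpha_i,b')}.
$$

Thus $U_i(t)<b'$ eventually, which proves the claim.

**Step 2: the total overshoot is small.** For $x>0$, let $M_i(x,T)$ count the rounds $t\le T$ with $i\in S_t$ and $X_i(t)>x$. This count is zero if $\alpha_i+x/\beta\ge1$. Otherwise, for $0<\eta<x/\beta$, the definition of the index gives

$$
M_i(x,T)\le1+\frac{\ell(T)}{\mathrm{kl}(\alpha_i+\eta,\ \alpha_i+x/\beta)}+\sum_{n\ge1}\mathbf 1\{\hat\alpha_{i,n}>\alpha_i+\eta\}.
$$

The last sum is integrable by Hoeffding's inequality. Therefore $\sup_{T\ge3}M_i(x,T)/\log T$ is integrable, and

$$
\limsup_T\frac{\mathbb EM_i(x,T)}{\log T}\le\frac1{I_i(x)}. \tag{12}
$$

Define

$$
W_T^{\pm}=\sum_{t\le T}\ \sum_{i\in S_t\setminus S^\star}\big(\pm(X_i(t)-\gamma_i)\big)_+ .
$$

The sum $W_T^+$ has $\sum_{i\notin S^\star}M_i(\gamma_i,T)$ nonzero terms. Each is at most $\beta$, and they tend to zero almost surely by Step 1. Dominated convergence gives $\mathbb EW_T^+=o(\log T)$.

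**Step 3: counting selections.** By the second inequality in (8) and by (7),

$$
-1\le\mathbb E\sum_{t\le T}\big(D_t-\gamma(S_t)\big)\le\mathbb EW_T^+-\mathbb EW_T^-+\beta\Gamma K. \tag{13}
$$

Hence $\mathbb EW_T^-=o(\log T)$ as well. For $0<x<\gamma_i$ we have $n_i(T)\le M_i(x,T)+W_T^-/(\gamma_i-x)$. Applying (12) and letting $x\uparrow\gamma_i$ gives $\limsup_T\mathbb En_i(T)/\log T\le1/I_i(\gamma_i)$.

The first inequality in (8), combined with (13), gives

$$
\mathbb E[\mathrm{Reg}_T]\le\sum_{i\notin S^\star}(\gamma_i+L)\,\mathbb En_i(T)+o(\log T).
$$

The function $(x+L)/I_i(x)$ is nonincreasing, because $\mathrm{kl}(\alpha_i,\cdot)$ is convex and vanishes at $\alpha_i$. We may therefore replace $\gamma_i$ by its lower bound $\Delta_i-L$, which proves the theorem. ∎

### A.6 Proof of Theorem 4.3

We use the change of measure of Lai and Robbins (1985). Consider two environments that differ only in the bias, $p$ or $p'$, of one coin that is independent of the other outcomes. Let $M_T$ count the rounds in which this coin is observed. Suppose that observing it is suboptimal in the first environment, and that not observing it is suboptimal in the second.

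The chain rule for relative entropy and the Bretagnolle–Huber inequality give

$$
\mathbb P(M_T>T/2)+\mathbb P'(M_T\le T/2)\ge\tfrac12\exp\big(-\mathrm{kl}(p,p')\,\mathbb EM_T\big).
$$

For a consistent policy, Markov's inequality makes the left side $o(T^{a-1})$ for every $a>0$. Thus

$$
\liminf_T\frac{\mathbb EM_T}{\log T}\ge\frac1{\mathrm{kl}(p,p')}. \tag{14}
$$

**(a)** Let $i\notin S^\star$ satisfy $\alpha_i+\Delta_i/\beta<1$. If $\alpha_i$ is raised by more than $\Delta_i/\beta$, every optimal set contains $i$. So (14) gives $\liminf_T\mathbb En_i(T)/\log T\ge1/I_i(\Delta_i)$. For the other items this bound is trivial. Lemma 3.1 gives $\mathrm{Reg}_T\ge\sum_{i\notin S^\star}(\Delta_i-L)n_i(T)$, and (a) follows.

**(b)** Take the standard basis of $\mathbb R^K$. Add the $r$ columns of a normalized $r\times r$ Hadamard matrix, supported on the first $r$ coordinates. Put $\theta=\Delta/(\beta r)\le1/4$. The standard items succeed independently with probability $1/2+\theta$. The Hadamard items all share the outcome of one further fair coin.

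A nonsingular set with $s$ Hadamard items has determinant equal to the square of an $s\times s$ minor of the normalized Hadamard matrix. We claim that this is at most $1/r$ for $1\le s<r$. Complementary minors of an orthogonal matrix have equal absolute value, so we may assume $s\le r/2$. Hadamard's inequality bounds the squared minor by $(s/r)^s$. The concave function $s\log(r/s)$ is at least $\log r$ at both $s=1$ and $s=r/2$, which proves the claim.

It follows that the standard basis is the unique optimum. Sets with $1\le s<r$ have gap at least $\log r\ge\Delta$, and the nonsingular set with $s=r$ has gap exactly $\beta r\theta=\Delta$. So $d_i=\Delta$ for every Hadamard item.

Each observation of the shared coin costs at least $\Delta$. If its bias is raised above $1/2+\theta$, the standard basis becomes suboptimal, and it is the only set that avoids the coin. Moreover,

$$
\mathrm{kl}(\tfrac12,\tfrac12+\theta)=-\tfrac12\log(1-4\theta^2)\le\tfrac83\theta^2.
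$$

By (14), $\liminf_T\mathbb E[\mathrm{Reg}_T]/\log T\ge3\Delta/(8\theta^2)=3r^2\beta^2/(8\Delta)$, as claimed. ∎

### A.7 Proof of Theorem 4.4

An instance of Exact Cover by 3-Sets is a family $\mathcal F$ of triples in $[n]$. A solution is a partition of $[n]$ into triples from $\mathcal F$. There is a reduction from 3SAT that preserves the number of solutions (Hunt et al., 1998, Theorem 3.8). By Valiant and Vazirani (1986), NP = RP if a randomized polynomial-time algorithm finds the solution with probability at least $1/2$ whenever there is exactly one. We construct such an algorithm, assuming $n\ge6$.

**The kernel.** Let $M=\binom n3$. Let $q$ be the least power of two such that $q\ge M$ and $m=q^2$ satisfies

$$
m\ge n^{1/\delta},\qquad m/\log m\ge\max\{1296M^3,\ 1/\beta\}.
$$

Then $m$ is polynomial in $n$. Set $K=nm$.

We use a standard family of real mutually unbiased bases obtained from quadratic forms (compare Calderbank et al., 1997). For $\lambda,b,c\in\mathbb F_q$, define a vector in $\mathbb R^m$, indexed by $\mathbb F_q^2$, by

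$$
h_{\lambda,b,c}(x,x')=q^{-1}(-1)^{\mathrm{Tr}(\lambda xx'+bx+cx')},
$$

where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. For fixed $\lambda$, these $m$ vectors are orthonormal. For $\lambda\ne\lambda'$, every inner product equals $\pm1/q$, since summing over $x'$ leaves exactly one value of $x$.

Give each of the $M$ triples $E\subseteq[n]$ its own label $\lambda_E\in\mathbb F_q$. For $j\in E$, let $o_{E,j}=e_j-\frac23\mathbf 1_E\in\mathbb R^n$. These three vectors are orthonormal. The nonzero entries of $3o_{E,j}$ are congruent to $1$ modulo $3$, so

$$
9\langle o_{E,j},o_{E',j'}\rangle\equiv|E\cap E'|\pmod 3 .
$$

For distinct intersecting triples, the inner product therefore has absolute value at least $1/9$.

The *block* of $E$ consists of the $3m$ orthonormal vectors $o_{E,j}\otimes h_{\lambda_E,b,c}\in\mathbb Q^K$. The items are the vectors of all blocks, so $N=3mM$. Blocks of disjoint triples are orthogonal. Vectors $f,f'$ from the blocks of distinct intersecting triples satisfy

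$$
\frac1{81m}\le\langle f,f'\rangle^2\le\frac1m. \tag{15}
$$

For a partition $\mathcal C$ of $[n]$ into triples, let $S_{\mathcal C}$ be the union of its blocks. This is an orthonormal basis of $\mathbb R^K$, so $\det G_{S_{\mathcal C}}=1$.

**Lemma A.4.** *Every $K$-set $S$ that is not of the form $S_{\mathcal C}$ has $\det G_S\le1/m$.*

*Proof.* We may assume that $G_S$ is nonsingular. Its eigenvalues $\omega_1,\dots,\omega_K$ sum to $K$. They are at most $M$, since the items form $M$ orthonormal systems. For $0<\omega\le M$ we have $\omega-1-\log\omega\ge(\omega-1)^2/(2M)$. Hence

$$
-\log\det G_S\ge\frac{\|G_S-I\|_F^2}{2M}.
$$

Call a triple *heavy* if $S$ contains more than $m/(4M)$ items of its block. If two heavy triples intersect, (15) gives

$$
-\log\det G_S\ge\frac1{2M}\cdot2\Big(\frac m{4M}\Big)^2\frac1{81m}=\frac m{1296M^3}\ge\log m .
$$

Otherwise the heavy triples are disjoint. The other blocks supply at most $m/4$ items of $S$. If the heavy triples missed a point of $[n]$, then $|S|\le(n-1)m+m/4<K$, a contradiction. So they form a partition $\mathcal C$, and $s=|S\setminus S_{\mathcal C}|$ satisfies $1\le s\le m/4$.

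Express $S$ in the orthonormal basis $S_{\mathcal C}$. Then $\det G_S$ is the squared determinant of the $s\times s$ matrix of inner products between $S\setminus S_{\mathcal C}$ and $S_{\mathcal C}\setminus S$. By (15) and Hadamard's inequality, it is at most $(s/m)^s$. This is at most $1/m$, because $s\log(m/s)$ increases on $[1,m/4]$. ∎

**The reduction.** Give reliability $3/4$ to the blocks of triples in $\mathcal F$ and $1/4$ to all other blocks, with independent dropouts. Suppose $\mathcal F$ has a unique solution $\mathcal C^\star$.

The set $S_{\mathcal C^\star}$ maximizes both the determinant and the total reliability. Any other partition uses a triple outside $\mathcal F$, so its gap is at least $3m\beta/2\ge\log m$. All remaining sets have gap at least $\log m$ by Lemma A.4. Since $\log K\le(1+\delta)\log m$,

$$
\Delta_{\min}\ge\log m\ge\max\{1,\ (1-\delta)\log K\}.
$$

Choose $T=\mathrm{poly}(n)$ so that the assumed regret bound is at most $T/4$. Simulate the policy for $T$ rounds, aborting if it exceeds four times its bound on expected running time. Output $\mathcal C$ if some played set equals $S_{\mathcal C}$ for a partition $\mathcal C\subseteq\mathcal F$.

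A full run that never plays $S_{\mathcal C^\star}$ has regret at least $T$, so by Markov's inequality it has probability at most $1/4$. The simulation aborts with probability at most $1/4$. The algorithm therefore finds the unique solution with probability at least $1/2$ in polynomial time, and it never outputs a false solution. Hence NP = RP. ∎
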